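# The Optimal Nash Gap of Mutual Learning for Long-Tailed Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models for long-tailed data can be trained by giving each class its own score network and coupling the networks through a mutual learning penalty of weight $\beta$. Training is then a game, and the known bound on the Nash gap of individual gradient descent has a floor of order $\beta$. We determine how low this floor can be made by any efficient algorithm. The answer depends on how the two losses are weighted across noise levels. If the weightings are proportional, the last iterate of projected individual gradient descent has Nash gap $\tilde{\mathcal O}(1/T+\beta^2/m+\beta^4)$ after $T$ steps at width $m$. For all other weightings it has gap $\tilde{\mathcal O}(1/T+\beta^2)$. Both bounds hold for every dataset and every number of classes. We then prove that, for each fixed weighting, improving the corresponding exponent, $4$ or $2$, is PPAD-hard under randomized reductions. Hardness holds even though the samples, the diffusion noise and the ReLU features are all drawn at random.

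## 1 Introduction

Labeled datasets often have a few large classes and many small ones, and conditional diffusion models generate the small ones poorly [4]. One remedy is to let the classes teach each other. In the framework of [1], every class trains a random feature score network on its own data and pays a penalty, of weight $\beta$, for disagreeing with the other networks. The goal of training is a Nash equilibrium of the resulting game.

It is noted in [1] that computing equilibria of general convex games is believed to be intractable. For this particular game, [1, Proposition 1] bounds the Nash gap of the best gradient iterate by $\tilde{\mathcal O}(m^2/\sqrt T+\beta)$. The second term does not decrease with training. This suggests a question:

*"How much of the $\beta$ term is due to the analysis, how much to the algorithm, and how much to the game?"*

We find that the exponent of $\beta$ can be doubled or quadrupled, and that what remains is due to the game. Call the schedule *matched* if the denoising loss and the mutual loss weight the noise levels proportionally. Our results are the following.

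1. Projected individual gradient descent has last-iterate Nash gap $\tilde{\mathcal O}(1/T+\beta^2)$ for every schedule, and $\tilde{\mathcal O}(1/T+\beta^2/m+\beta^4)$ for matched schedules. No monotonicity, conditioning or class overlap is assumed.

2. Unless PPAD has randomized polynomial-time algorithms, no efficient method guarantees an exponent above $4$ for a matched schedule, or above $2$ for any other schedule. For the gradient algorithm, the two exponents in item 1 are optimal without any complexity assumption.

## 2 Related Works

**Long-Tailed Learning for Diffusion Models.** Class-balancing diffusion models [4] introduced a penalty that ties together the scores of different labels. The game studied here, including its architecture and strategy sets, comes from [1], which is the closest earlier work. We know of no better upper bound for this game than that of [1], and of no earlier lower bound.

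**Deep Mutual Learning.** Mutual learning was proposed in [2]. For classifiers, [3] bounds the squared gradient norm by $\mathcal O(1/\sqrt T)$ plus a constant. Convergence without a floor is known in other models, including co-distillation in the kernel regime [5] and a likelihood game between generative models [6].

**Complexity of Equilibria.** Nash equilibria are PPAD-hard in finite games [7] and in concave games [8]. A sharp computational transition for performative prediction, with hardness over general convex domains, is proved in [9]. Those reductions design the interaction freely. In our game the interaction is a fixed, uniform attraction between all classes, and only the data and the feature law can be designed. We reduce from Pure-Circuit [10] through a variant of the threshold games of [11].

**Optimization and Random Features.** We use the last-iterate argument of Shamir and Zhang [12], and regularized spectral approximation of random features in the style of [13, 14]. The new ingredients in the upper bound are a square-root stability estimate on the ball and a bootstrap over time windows.

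## 3 Basics of Score-Based Diffusion Models

**Notations.** The symbol $\|\cdot\|$ is the Euclidean norm of a vector, the Frobenius norm of a parameter matrix, and the operator norm of a linear map. We write $\sigma(x)=x_+$ for the ReLU and $\Pi$ for projection onto the unit ball. There are $K\ge2$ classes, $\beta\in(0,1]$, and $\Lambda=\log(e/\beta)$.

### 3.1 Forward Process

Fix times $0<t_1<\dots<t_N$, and put $\mu_j=e^{-t_j}$ and $\bar\sigma_j=(1-\mu_j^2)^{1/2}$. Class $y$ has samples $x_{y1},\dots,x_{yn_y}\in\mathbb R^d$. Its training inputs are
$$z_{yij}=(\mu_jx_{yi}+\bar\sigma_j\xi_{yij},\ t_j),\qquad \xi_{yij}\sim\mathcal N(0,I_d)\ \text{independent}.$$

### 3.2 Training via Denoising Score Matching

The regression target at $z_{yij}$ is $-\xi_{yij}/\bar\sigma_j$. Time $t_j$ has weight $\lambda_j>0$ in the denoising loss and weight $\omega_j\ge0$ in the mutual loss, with step lengths absorbed into the weights. Put $r_j=\omega_j/\lambda_j$. After rescaling the loss and $\beta$, we have $\sum_j\lambda_j=1$ and $\max_jr_j=1$.

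**Definition 1 (Matched Schedule).** The schedule is *matched* if $r_j=1$ for all $j$. We set $\chi=4$ for a matched schedule and $\chi=2$ otherwise.

## 4 The Long-Tailed Learning Game

### 4.1 Score Parametrization

Class $y$ uses the network
$$s_y(x,t)=\frac Bm\,\theta_y\,\sigma\big(W_yx+U_ye(t)\big),\qquad \theta_y\in\mathbb R^{d\times m},\quad\|\theta_y\|\le1,$$
where $e$ is a time embedding. Thus $B\theta_y$ is the output layer $A_y$ of [1]. The neurons, that is, the rows $(w,u)$ of $(W_y,U_y)$, are frozen. They are drawn i.i.d. from a boundedly supported law $\rho$, independently across classes and independently of the training inputs.

Let $S>0$ be an upper bound on $Bm^{-1/2}\sigma(w^\top x+u^\top e(t))$ over the support of $\rho$ and all training inputs, chosen before the neurons are drawn. Every network then has output norm at most $S$ on those inputs.

### 4.2 Nash Equilibrium as a Solution Concept

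Class $y$ minimizes the empirical version of [1, Eq. 11] with uniform peer weights:
$$\mathcal L_y(\theta)=\frac1{2n_y}\sum_{i,j}\Big[\lambda_j\Big\|s_y(z_{yij})+\frac{\xi_{yij}}{\bar\sigma_j}\Big\|^2+\frac{\beta\omega_j}K\sum_{y'}\|s_y(z_{yij})-s_{y'}(z_{yij})\|^2\Big].\tag1$$

**Definition 2 (Nash Gap).** The *regret* of class $y$ is $\mathcal L_y(\theta)-\min_{\|\vartheta\|\le1}\mathcal L_y(\vartheta,\theta_{-y})$. The largest regret over all classes is $\text{NE-gap}(\theta)$.

### 4.3 Algorithm

> **Algorithm 1: Projected Individual Gradient Descent**
>
> Start from any feasible $\theta^0$. For $\tau=0,\dots,T-1$ and all $y$, set
> $$\theta_y^{\tau+1}=\Pi\Big(\theta_y^\tau-\frac1{2S^2}\nabla_{\theta_y}\mathcal L_y(\theta^\tau)\Big).$$
> Return $\theta^T$.

This is the algorithm of [1] with three changes. We project, so that the iterates remain strategies. The step size does not shrink with $T$. The output is the last iterate.

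## 5 Main Result

For $\delta\in(0,1)$ put
$$\zeta=\min\Big\{1,\ \frac{16}m\log\frac{2K^2N\max_yn_y}\delta\Big\}.$$

**Theorem 1 (Upper Bound).** *Fix any samples and noise vectors.*

1. *For every schedule, every draw of the neurons, every $\theta^0$ and every $T\ge1$,*
$$\text{NE-gap}(\theta^T)\le S^2\big(16/T+24\Lambda\beta^2\big).$$
2. *For a matched schedule, with probability at least $1-\delta$ over the neurons, for every $\theta^0$ and every $T\ge1$,*
$$\text{NE-gap}(\theta^T)\le C\Lambda^CS^2\big(1/T+\beta^2\zeta+\beta^4\big),$$
*where $C$ is an absolute constant.*

Call the game *wide* if $\zeta\le\beta^2$ for $\delta=0.01$. On wide games, Algorithm 1 reaches gap $\tilde{\mathcal O}(S^2\beta^\chi)$ in $\lceil\beta^{-\chi}\rceil$ steps. The next theorem shows that going further solves Pure-Circuit, a PPAD-complete problem recalled in Appendix B.1.

**Theorem 2 (Hardness).** *Fix any time grid and schedule with rational $\mu_j,\lambda_j,\omega_j$. Given a Pure-Circuit instance and a rational $\beta\in(0,1]$, one can construct $K$ class distributions, a law $\rho$, a time embedding and parameters $B,m,n_y$ of a wide game. The number $K$ does not depend on $\beta$. The running time and the size of the game are polynomial in the input size and $1/\beta$.*

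*With probability at least $0.9$ over the samples, noise and neurons, one can take $S=1$, and every profile with*
$$\text{NE-gap}(\theta)\le\epsilon_*:=\frac{\beta^\chi}{K^{65}\Lambda^2}$$
*yields a solution of the instance in polynomial time.*

In particular, for every fixed $\beta\in(0,1]$, reaching an inverse-polynomial gap is PPAD-hard under randomized reductions.

**Corollary 1 (Optimal Exponent).** *Fix a schedule as in Theorem 2 and constants $\gamma,C'>0$. Suppose an algorithm, running in time polynomial in the size of the game and $1/\beta$, reaches gap $K^{C'}\beta^{\chi+\gamma}$ on wide games with $S=1$, with probability $2/3$ over its coins and the neurons. Then every PPAD problem has a randomized polynomial-time algorithm.*

**Corollary 2 (Unconditional Tightness).** *Fix a schedule as in Theorem 2. There are constants $K$ and $c>0$ such that, for every $\beta\in(0,1]$, some random wide $K$-class game has the following property with probability at least $0.9$. One can take $S=1$, and for every $T$ some initialization of Algorithm 1 gives $\text{NE-gap}(\theta^T)\ge c\beta^\chi/\Lambda^2$.*

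### 5.1 Proof Sketch of Theorems 1 and 2

Let $\Delta$ be the distance the parameters move during the final stretch of training. Each class sees its regression target move by at most $\beta\Delta$, which costs it a regret of about $(\beta\Delta)^2$. The trivial bound $\Delta\le2$ gives the exponent $2$.

Under a matched schedule, the movement of the target is, up to a finite-width error, the output of the class's own network at a parameter of norm $\mathcal O(\beta\Delta)$. We show that such a perturbation moves projected gradient descent by about $\sqrt{\beta\Delta}$, however ill-conditioned the features are. Hence $\Delta\lesssim\sqrt{\beta\Delta}$, so $\Delta\lesssim\beta$ and the regret is about $\beta^4$. Appendix A makes this precise on a shrinking sequence of windows.

For hardness, each class spends almost all of its norm budget fitting two frequent modes. What is left goes to two rare modes, which are frequent modes of other classes. A pull on the frequent modes therefore suppresses the rare ones, and the class acts as a NOR gate. Appendix B gives the construction.

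### 5.2 Interpretation of the Main Result and Implications for Long-Tailed Learning

The choices $\beta=\tilde\Theta(\epsilon)$ and $m=\tilde\Theta(\epsilon^{-2})$ in [1, Corollary 1] make the game wide up to logarithms. There the guarantee is a Nash gap of order $\epsilon$. With a matched schedule, Theorem 1 gives $\tilde{\mathcal O}(\epsilon^4)$ after $\epsilon^{-4}$ steps. The bound does not deteriorate when tail classes shrink.

The schedule in [1, Appendix C] has a non-constant ratio $\omega/\lambda$. A gap of $S^2\beta^2$ can always be reached with no communication between classes (Remark 1). By Corollary 1, no efficient algorithm has a better worst-case exponent for unmatched schedules.

## 6 Worked Examples

We report no simulations. Two small calculations illustrate the exponents.

**The norm constraint as an amplifier.** Let a class minimize $\frac12(p-v)^2-h^3q$ over the unit disc. As $h\to0$, its best response has $q\to\sqrt{(1-v^2)_+}$. Suppose $v=\sqrt{1-\beta^2}+\beta q'$, where $q'$ belongs to another class. Then $q'=0$ gives $q=\beta$, and $q'=\beta$ gives $q=0$. A signal of size $\beta$ is negated without attenuation. For $h$ a small multiple of $\beta$, the loss at stake has order $\beta^4$.

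**The schedule as an amplifier.** Let a class predict $o$ at one noise level and $o+\beta p$ at another. Suppose mutual learning pulls these predictions to $\beta r_1q'$ and $\beta r_2q'$. Fitting both gives $p=(r_2-r_1)q'$. If $r_1\ne r_2$, signals of constant size propagate, and the loss at stake has order $\beta^2$.

## 7 Discussion

**Role of the strategy set.** If the norm constraint is replaced by a ridge penalty, the equilibrium conditions become a linear system. The two regularizers are interchangeable for a single learner, but here only the constraint creates computational hardness.

**Limitations.** We do not know whether the term $\beta^2/m$ is necessary, and we have not optimized the powers of $K$ and $\Lambda$. The hard instances use an axis-aligned neuron law, a one-hot time embedding, and dimension proportional to $K$. Hardness for a rotation-invariant law is not proved. Finally, the results concern the Nash gap. They do not show that a matched schedule generates better samples.

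## A Proof of Theorem 1

Symbols introduced in an appendix are local to it.

### A.1 Least-Squares Form of the Loss

Put $\kappa_j=1+\beta r_j(1-1/K)\in[1,2]$. Define linear maps by
$$(X_{yy'}\theta_{y'})_{ij}=\sqrt{\frac{\lambda_j\kappa_j}{2S^2n_y}}\;s_{y'}(z_{yij}).$$
They satisfy $\|X_{yy'}\|\le1$. Let $\Gamma$ multiply block $(i,j)$ by $\beta r_j/\kappa_j\le\beta$. Completing the square in (1) gives, up to terms free of $\theta_y$,
$$\frac{\mathcal L_y(\theta)}{2S^2}=\frac12\|X_{yy}\theta_y-b_y-c_y(\theta)\|^2,\qquad c_y(\theta)=\frac1K\sum_{y'\ne y}\Gamma X_{yy'}\theta_{y'},\tag2$$
for a fixed vector $b_y$. For a matched schedule, $\Gamma$ is a scalar.

**Remark 1.** Let each $\theta_y$ minimize $f_0=\frac12\|X_{yy}\cdot-\,b_y\|^2$ on the ball, which involves no other class. Then $f_0(z)-f_0(\theta_y)\ge\frac12\|X_{yy}(z-\theta_y)\|^2$ for feasible $z$. So deviating to $z$ lowers (2) by at most
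$$\langle c_y,X_{yy}(z-\theta_y)\rangle-\tfrac12\|X_{yy}(z-\theta_y)\|^2\le\tfrac12\|c_y\|^2\le\beta^2/2.$$

**Lemma 1.** *With probability at least $1-\delta$, for all $y,y'$ and all $\vartheta$ one can write $X_{yy'}\vartheta=X_{yy}u+v$ with $\|u\|\le2\|\vartheta\|$ and $\|v\|\le2\sqrt\zeta\|\vartheta\|$.*

**Proof.** If $\zeta=1$, take $u=0$. Otherwise write $X_{yy'}X_{yy'}^\top=(\frac1m\sum_l\phi_l\phi_l^\top)\otimes I_d$, where $\phi_l\in\mathbb R^{Nn_y}$ lists the rescaled values of neuron $l$ of class $y'$ on the inputs of class $y$. The $\phi_l$ are i.i.d. with $\|\phi_l\|\le1$, and $G=\mathbb E\phi_l\phi_l^\top+\zeta I$ does not depend on $y'$.

The matrix Chernoff inequality [15, Theorem 1.1] gives the following. The average of $m$ independent positive semidefinite $n\times n$ matrices, each with mean $I$ and norm at most $R$, has spectrum in $[1/2,2]$ except with probability $2ne^{-m/(8R)}$.

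Apply this to $G^{-1/2}(\phi_l\phi_l^\top+\zeta I)G^{-1/2}$ with $R=2/\zeta$, and take a union bound over $(y,y')$. With probability at least $1-\delta$,
$$X_{yy'}X_{yy'}^\top\preceq2G\otimes I_d\preceq4JJ^\top,\qquad J=[X_{yy},\ \sqrt\zeta I].$$
Hence $X_{yy'}=J\,(J^+X_{yy'})$ with $\|J^+X_{yy'}\|\le2$. ∎

### A.2 From Movement to the Nash Gap

Fix $T$. For real $0\le H\le T$ define
$$\Delta(H)=\max_y\ \max_{T-H\le\tau\le T}\|\theta_y^\tau-\theta_y^T\|\le2.$$
Fix a class $y$ and write
$$X=X_{yy},\quad\Sigma=X^\top X,\quad M=I-\Sigma,\quad b=b_y+c_y(\theta^T),\quad f=\tfrac12\|X\cdot-\,b\|^2.$$
The final regret of $y$ is $2S^2(f(\theta_y^T)-f_*)$, where $f_*$ is the minimum of $f$ on the ball. The update is
$$\theta_y^{\tau+1}=\Pi\big(M\theta_y^\tau+X^\top b+X^\top c^\tau\big),\qquad c^\tau=c_y(\theta^\tau)-c_y(\theta^T),\tag3$$
and $\|c^\tau\|\le\beta\Delta(H)$ for $\tau\ge T-H$.

Consider one step $\vartheta\mapsto\vartheta^+$ of (3) with perturbation $c$, and a feasible $z$. The projection inequality gives
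$$\langle\nabla f(\vartheta^+),\vartheta^+-z\rangle\le\langle M(\vartheta-\vartheta^+)+X^\top c,\ \vartheta^+-z\rangle.$$
Since $f$ is quadratic,
$$f(\vartheta^+)-f(z)\le\langle M(\vartheta-\vartheta^+),\vartheta^+-z\rangle+\langle c,X(\vartheta^+-z)\rangle-\tfrac12\|X(\vartheta^+-z)\|^2.\tag4$$
Write $\|x\|_M^2=\langle x,Mx\rangle$. As $0\preceq M\preceq I$, it follows that
$$f(\vartheta^+)-f(z)\le\tfrac12\big(\|\vartheta-z\|_M^2-\|\vartheta^+-z\|_M^2+\|c\|^2\big).\tag5$$

**Lemma 2.** *For integers $1\le h\le T$,*
$$\frac{\text{NE-gap}(\theta^T)}{2S^2}\le\frac{2\Delta(h)}h+\frac{1+\log h}2\,\beta^2\Delta(h)^2.$$

**Proof.** We follow [12]. Let $\bar f_k$ be the average of $f$ over the last $k$ iterates, and put $E=\beta^2\Delta(h)^2/2$. Sum (5) over the last $h$ steps with $z$ a minimizer. The ball has diameter $2$, so $\bar f_h-f_*\le2\Delta(h)/h+E$.

For $k<h$, sum (5) over the last $k$ steps with $z=\theta_y^{T-k}$. This gives $\bar f_k\le f(\theta_y^{T-k})+E$, and hence $\bar f_k\le\bar f_{k+1}+E/(k+1)$. Chain these inequalities starting from $\bar f_1=f(\theta_y^T)$. ∎

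Taking $h=\lfloor\min\{T,\beta^{-2}\}\rfloor$ and using $\Delta\le2$ proves part 1 of Theorem 1.

### A.3 Square-Root Stability on the Ball

Fix an integer $1\le H\le T$, and put $\vartheta_t=\theta_y^{T-H+t}$. Let $\psi_t$ follow (3) with no perturbation, starting from $\psi_0=\vartheta_0$.

**Lemma 3.** *Suppose the perturbations in this window have the form $Xu_t+v_t$, with $\|u_t\|\le\bar u$ and $\|v_t\|\le\bar v$. Then for $t\le H$,*
$$\|\vartheta_t-\psi_t\|\le3\sqrt{(1+\log H)\bar u}+\sqrt H\,\bar v.$$

**Proof.** Put $\bar g=(1+\log H)\bar u$. We may assume $\bar g\le1$, since the left side is at most $2$. Projection onto the ball is a rescaling, so
$$(1+\nu_t)\vartheta_{t+1}=M\vartheta_t+X^\top b+\Sigma u_t+X^\top v_t,\qquad(1+\nu_t')\psi_{t+1}=M\psi_t+X^\top b.$$
Here $\nu_t,\nu_t'\ge0$, and each is positive only if the corresponding new iterate has norm $1$.

Define $g_0=0$ and $(1+\nu_t)g_{t+1}=Mg_t+\Sigma u_t$. Since
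$$\|M^k\Sigma\|\le\max_{0\le x\le1}x(1-x)^k\le\frac1{k+1},$$
we have $\|g_t\|\le\bar g$. Put $\tilde\vartheta_t=\vartheta_t-g_t$ and $\varepsilon_t=\tilde\vartheta_t-\psi_t$. Then $|\|\tilde\vartheta_t\|^2-\|\vartheta_t\|^2|\le3\bar g$, and
$$\varepsilon_{t+1}+\nu_t\tilde\vartheta_{t+1}-\nu_t'\psi_{t+1}=M\varepsilon_t+X^\top v_t.\tag6$$

Suppose $\|\varepsilon_{t+1}\|^2>3\bar g$. At time $t+1$ we have
$$2\langle\tilde\vartheta,\varepsilon\rangle=\|\varepsilon\|^2+\|\tilde\vartheta\|^2-\|\psi\|^2,\qquad-2\langle\psi,\varepsilon\rangle=\|\varepsilon\|^2+\|\psi\|^2-\|\tilde\vartheta\|^2.$$
The first quantity is positive if $\nu_t>0$, and the second is positive if $\nu_t'>0$. Pairing (6) with $\varepsilon_{t+1}$ therefore gives $\|\varepsilon_{t+1}\|\le\|M\varepsilon_t+X^\top v_t\|$. Moreover,
$$\|M\varepsilon_t+X^\top v_t\|^2\le\|\varepsilon_t\|^2-2\langle X\varepsilon_t,X\varepsilon_t-v_t\rangle+\|X\varepsilon_t-v_t\|^2\le\|\varepsilon_t\|^2+\|v_t\|^2.$$

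So in all cases $\|\varepsilon_{t+1}\|^2\le\max\{3\bar g,\ \|\varepsilon_t\|^2+\bar v^2\}$. By induction, $\|\varepsilon_t\|^2\le3\bar g+t\bar v^2$. Adding $\|g_t\|\le\sqrt{\bar g}$ finishes the proof. ∎

### A.4 Bootstrapping over Windows

From now on the schedule is matched and the event of Lemma 1 holds. Put
$$H_0=\min\{T,\ (\beta^2\zeta)^{-1},\ \beta^{-4}\},\qquad x_*=4\Lambda\beta.$$
Note that $1+\log H_0\le4\Lambda$.

**Lemma 4.** *For real $0<h\le H\le H_0$,*
$$\Delta(h)\le17\Big(\frac hH\Delta(H)+\sqrt{x_*\Delta(H)}+\beta\sqrt{\zeta H}\,\Delta(H)\Big).$$

**Proof.** First let $h,H$ be positive integers with $h\le H/2$. Because $\Gamma$ is a scalar, Lemma 1 lets us apply Lemma 3 with $\bar u=2\beta\Delta(H)$ and $\bar v=2\beta\sqrt\zeta\Delta(H)$. Thus
$$\|\vartheta_t-\psi_t\|\le E:=3\sqrt{2x_*\Delta(H)}+2\beta\sqrt{\zeta H}\,\Delta(H).$$

The unperturbed update is nonexpansive, so the step lengths of $\psi$ do not increase. By (4) with $z=\vartheta$, each step lowers $f$ by at least half its squared length. Let $k=\lceil H/4\rceil$. Summing (5) over the first $k$ steps with $z=\psi_{2k}$ gives the second inequality in
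$$\frac k2\|\psi_{2k}-\psi_{2k-1}\|^2\le f(\psi_k)-f(\psi_{2k})\le\frac{\|\psi_0-\psi_{2k}\|^2}{2k}.$$
We have $2k\le H$ and $2k-1\le H-h$. Hence each of the last $h$ steps of $\psi$ has length at most $4(2\Delta(H)+E)/H$. This holds for every class, so
$$\Delta(h)\le2E+\frac{4h}H\big(2\Delta(H)+E\big)\le\frac{8h}H\Delta(H)+4E.$$

The final bound is trivial when $h>H/2$. For real arguments, $\Delta(h)=0$ if $h<1$. Otherwise take integer parts and use $\lfloor h\rfloor/\lfloor H\rfloor\le2h/H$. ∎

**Proof of Theorem 1, part 2.** If $x_*>1/2$, then $\beta^2\le64\Lambda^2\beta^4$. If $x_*H_0<1$, then $\beta^2\le1/H_0$. In both cases part 1 suffices, so assume neither holds.

Set $x_0=1/2$ and $x_{k+1}=\max\{\sqrt{x_*x_k},\ x_k^{3/2}\}$, so that $x_*\le x_{k+1}\le x_k$. Suppose $\Delta(x_kH_0)\le Dx_k$ with $D\ge1$. Lemma 4 and $\beta^2\zeta H_0\le1$ give
$$\Delta(x_{k+1}H_0)\le17\big(Dx_{k+1}+\sqrt{Dx_*x_k}+Dx_k^{3/2}\big)\le51Dx_{k+1}.$$
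Hence $\Delta(x_kH_0)\le4\cdot51^kx_k$ for all $k$.

While $x_k\ge\sqrt{x_*}$, each step multiplies $\log(1/x_k)$ by $3/2$. Afterwards each step halves $\log(x_k/x_*)$. So $x_k\le2x_*$ for some $k=\mathcal O(1+\log\Lambda)$, and therefore
$$\Delta(x_*H_0)\le Dx_*\quad\text{with}\quad D=\mathcal O(\Lambda^{\mathcal O(1)}).$$
Lemma 2 with $h=\lfloor x_*H_0\rfloor$ now yields
$$\frac{\text{NE-gap}(\theta^T)}{2S^2}\le\frac{4D}{H_0}+32\Lambda^3D^2\beta^4.$$
Finally, $1/H_0\le1/T+\beta^2\zeta+\beta^4$. ∎

## B Proof of Theorem 2 and the Corollaries

Constants in this appendix depend only on the time grid and the schedule. We take $K$ larger than a constant of this kind, and keep the notation $\kappa_j$ from Appendix A.1.

### B.1 Root Circuits

A Pure-Circuit instance is a possibly cyclic circuit in which each node is the output of exactly one gate, and the nodes of each gate are distinct. A solution assigns values in $\{0,1,\bot\}$ to the nodes so that the following hold.

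- NOT negates an input in $\{0,1\}$.
- NOR outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- PURIFY has one input and two outputs. At least one output lies in $\{0,1\}$, and both equal the input if the input lies in $\{0,1\}$.

Finding a solution is PPAD-complete, even if each node is the input of exactly one gate [10, Corollary 2.3].

A *root circuit* is a loopless digraph on $K$ nodes, with in- and out-degrees at most $2$ and thresholds $\eta_y\in\{0.1,0.2\}$. A solution is a vector $x\ge0$ such that
$$\Big|x_y^2-\Big(\eta_y-\sum_{z\to y}x_z\Big)_+\Big|\le10^{-4}\quad\text{for all }y.\tag7$$

**Lemma 5.** *Pure-Circuit reduces to solving a root circuit.*

**Proof.** Read $x_y\le0.01$ as $0$, read $x_y\ge0.25$ as $1$, and read anything else as $\bot$. A node reads $0$ if its input sum is at least $\eta_y$. It reads $1$ if that sum is at most $\eta_y-0.07$. So a node with either threshold implements NOT or NOR.

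For PURIFY with input $z$, feed $z$ to two new nodes with thresholds $0.1$ and $0.2$, and follow each by a NOT. Inputs in $\{0,1\}$ are copied. If $x_z\ge0.1$, the first new node reads $0$. Otherwise the second reads $1$. ∎

Adding isolated nodes makes $K$ as large as needed. Call the edges *wires*. Add dangling wires so that each node $y$ has a set $I_y$ of exactly two input wires and a set $O_y$ of exactly two output wires. Let $d\le4K$ be the number of wires, and let $\mathbf e_k\in\mathbb R^d$ be the basis vector of wire $k$.

### B.2 Gates

There will be one *public* neuron type $k$ for each wire $k$. The second construction below adds a *private* type $k'$ for each wire. A strategy will be represented by a vector $\vartheta_y$ in the unit ball, with one block in $\mathbb R^d$ for each type. Put $Z_y=\sum_{y'\ne y}\vartheta_{y'}$, so that $\|Z_y\|\le K$.

Let $q_y$ collect the blocks of $\vartheta_y$ on wires outside $I_y$. Let $p_y$ consist of one designated block for each wire of $I_y$. The losses will imitate the function
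$$F_y(p,q)=\frac12\sum_{k\in I_y}\|p_k-c_y\mathbf e_k-a_yZ_{y,k}\|^2+\frac{h^3}2\sum_{k\in O_y}\Big\|q_k-\frac3{\sqrt2}\mathbf e_k-a'Z_{y,k}\Big\|^2\tag8$$
on $\|p\|^2+\|q\|^2\le1$, where
$$0<a\le\tfrac1K,\quad h=\frac a{K^4},\quad c_y=\sqrt{\frac{1-a^2\eta_y}2},\quad a_y=a\big(1+\mathcal O(\tfrac1K)\big),\quad0\le a'\le\tfrac1K.$$
Let $P_y$ be the projection onto the public blocks of $O_y$. Define
$$v_y=(c_y\mathbf e_k+a_yZ_{y,k})_{k\in I_y},\qquad g_y=\sqrt{(1-\|v_y\|^2)_+},$$
$$w_y=(\mathbf e_k/\sqrt2)_{k\in O_y},\qquad b_y=h^3(3w_y+a'P_yZ_y),\qquad\hat b_y=b_y/\|b_y\|.$$

**Lemma 6.** *If $(p_y,q_y)$ minimizes $F_y$ to within $h^4$, then $\|q_y-g_y\hat b_y\|\le10h+3\sqrt{hg_y}$.*

**Proof.** Drop the index $y$. Up to a constant,
$$F=\tfrac12\|p-v\|^2+\tfrac{h^3}2\|Pq\|^2-\langle b,q\rangle.$$
Write $\|b\|=\bar h^3$. Then $2h^3\le\bar h^3\le4h^3$.

At a minimizer $(p^*,q^*)$ with multiplier $\nu\ge0$, we have $(1+\nu)p^*=v$ and $(h^3P+\nu)q^*=b$. Since $\|q^*\|\le1$, the second equation forces $\nu>0$. So the minimizer lies on the sphere, and $q^*=x\hat b$ with $x=\bar h^3/(h^3+\nu)$. It follows that
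$$\frac{\bar h^3}{2x}\le\nu\le\frac{\bar h^3}x,\qquad\|v\|^2=(1+\nu)^2(1-x^2).$$
The identity gives $x\ge g$. If $x\ge\bar h$, then $\nu\le\bar h^2$, and the identity gives $x^2\le g^2+3\bar h^2$. In all cases $g\le x\le g+2\bar h$.

The Lagrangian is $\nu$-strongly convex, is at most $F$ on the ball, and equals $F$ at its minimizer $(p^*,q^*)$. Hence $\|q-q^*\|^2\le2h^4/\nu\le4\bar hx$. Altogether $\|q-g\hat b\|\le5\bar h+2\sqrt{\bar hg}$, and $\bar h\le2h$. ∎

**Lemma 7.** *If every $(p_y,q_y)$ minimizes $F_y$ to within $h^4$, then $x_y=\|q_y\|/a$ satisfies (7).*

**Proof.** Put $g=\max_yg_y$ and $\varepsilon=10h+3\sqrt{hg}$, so that $\varepsilon=\mathcal O((a+g)/K^2)$. Let $k\in I_y$ have sender $z$. No other class has $k$ as an input, and only $z$ has it as an output. Lemma 6 therefore gives
$$Z_{y,k}=g_z\hat b_{z,k}+\mathcal O(K\varepsilon),\tag9$$
where the first term is absent for a dangling wire. Expanding $\|v_y\|^2$ yields $g_y^2\le a^2+\mathcal O(a(g+K\varepsilon))$. Thus $g^2=\mathcal O(a^2+ag)$, so $g=\mathcal O(a)$ and $\varepsilon=\mathcal O(a/K^2)$.

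For $k\in O_y$, the receiver of $k$ contributes at most $1$ to $\|Z_{y,k}\|$, and every other class contributes at most $\varepsilon$. Hence $\hat b_y=w_y+\mathcal O(1/K)$. Substituting this into (9) gives
$$\|v_y\|^2=1-a^2\eta_y+a\sum_{z\to y}g_z+\mathcal O(a^2/K).$$
Since $x_y=g_y/a+\mathcal O(K^{-2})$ and $x_y=\mathcal O(1)$, the left side of (7) is $\mathcal O(1/K)$. ∎

### B.3 Realizing the Gates by Score Matching

**Proposition 1.** *For every root circuit there is a game of the size stated in Theorem 2 such that, with probability at least $0.9$, one can take $S=1$ and the following holds. At every profile, if class $y$ has regret at most $\epsilon_*$, then $(p_y,q_y)$ minimizes $F_y$ to within $h^4$.*

Together with Lemmas 5 and 7, this proves Theorem 2.

**Proof.** We describe a common setup, with parameters $R$ and $b_0$, and then two constructions.

**Neurons.** Let $e(t_j)$ be the $j$-th basis vector of $\mathbb R^N$, so that a neuron may have any bias at each time. Fix $j^*$ with $r_{j^*}=1$. The public and private types are
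$$\varphi_k(x,t_j)=\sigma(x_k/R-\mu_j),\qquad\varphi_{k'}(x,t_j)=\begin{cases}\sigma(x_k/R-2\mu_j),&j=j^*,\\ \sigma(x_k/R-3),&j\ne j^*.\end{cases}$$
Let $\rho$ be uniform on the $D\le8K$ types in use. Put $s_0=1/(b_0R)$ and $B=s_0\sqrt{mD}$.

Suppose class $y$ draws $m_{y,l}\ge1$ neurons of each type $l$. Let $\vartheta_{y,l}$ be $-m_{y,l}^{-1/2}$ times the sum of the corresponding columns of $\theta_y$. This linear map sends the unit ball onto the unit ball, and
$$s_y=-s_0\sum_l\sqrt{Dm_{y,l}/m}\;\vartheta_{y,l}\varphi_l.$$

**Data.** An *atom of height $\ell$ on wire $k$* is the point $(1+\ell)R\mathbf e_k$. Class $y$ has an atom of mass $1/4$ on each input wire and a light atom on each output wire. Its remaining mass is at the origin.

In both constructions, all heights are $\mathcal O(1)$ and $s_0=\mathcal O(1/K)$. The numbers $R$ and $1/s_0$ are polynomial in $K/\beta$. Every noiseless preactivation has absolute value $\Omega(K\Lambda/R)$, while its noise has standard deviation at most $1/R$. Call a neuron *active* at a data point and time if its noiseless preactivation is positive.

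**Passing to an ideal loss.** Drop from $\mathcal L_y/s_0^2$ the terms free of $\theta_y$. What remains is a quadratic polynomial in the $\vartheta$'s with $\mathrm{poly}(K)$ coefficients. Each coefficient is a mean of $n_y$ i.i.d. variables with second moment $\mathrm{poly}(K/\beta)$, multiplied by at most two factors $\sqrt{Dm_{y',l}/m}$.

Take $m=n_y=\lceil(K/\beta)^C\rceil$ with $C$ large, which also makes the game wide. Make three replacements: each factor by $1$, each mean by its expectation, and each ReLU by the identity if it is active and by zero otherwise. Chebyshev's inequality controls the first two replacements. The third costs $\mathrm{poly}(K/\beta)e^{-\Omega(K^2\Lambda^2)}$ by the Gaussian tail bound. So with probability at least $0.95$, all $m_{y,l}$ are positive and the total error is at most $(\beta/K)^{50}$, uniformly over classes and profiles.

With probability at least $0.95$, all noise coordinates are at most $R$ in absolute value. One can then take $S=1$, because $s_0\sqrt D=\mathcal O(K^{-1/2})$. Rounding all numbers to $\mathcal O(\log(K/\beta))$ bits adds a negligible error. So does spreading each atom over a polynomially small ball, if smooth densities are wanted as in [1, Assumption 1].

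Put $f_y=\sum_l\vartheta_{y,l}\varphi_l$, with the ReLUs replaced as above, and put $\mathbf e_{k'}=\mathbf e_k$. Gaussian integration by parts gives $\mathbb E\langle f_y,\xi\rangle/\bar\sigma_j=\mathbb E\,\mathrm{div}f_y$. The ideal loss is therefore
$$\sum_j\lambda_j\,\mathbb E\Big[\frac{\kappa_j}2\|f_y\|^2-\frac{\beta r_j}K\Big\langle f_y,\sum_{y'\ne y}f_{y'}\Big\rangle-b_0\sum_{l\text{ active}}\langle\vartheta_{y,l},\mathbf e_l\rangle\Big].\tag{10}$$
The origin contributes nothing. Below we omit terms free of $\vartheta_y$.

Consider an atom of height $\ell$ on wire $k$ at which only the public type $k$ is active. Per unit mass it contributes
$$\frac{G(\ell)}2\Big\|\vartheta_{y,k}-\frac{b_0}{G(\ell)}\mathbf e_k-A(\ell)Z_{y,k}\Big\|^2,\tag{11}$$
where
$$G(\ell)=\sum_j\lambda_j\kappa_j\Big(\mu_j^2\ell^2+\frac{\bar\sigma_j^2}{R^2}\Big),\qquad A(\ell)=\frac\beta{KG(\ell)}\sum_j\lambda_jr_j\Big(\mu_j^2\ell^2+\frac{\bar\sigma_j^2}{R^2}\Big)\le\frac\beta K.$$

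**Output atoms.** Given a scale $E_y$, place the output atoms at the height $\ell_o$ with $G(\ell_o)=\sqrt2b_0/3$. Give each the mass $h^3E_y/G(\ell_o)$, which will be $\mathcal O(h^3)$. By (11), they contribute $E_y$ times the second term of (8), with $a'=A(\ell_o)$.

**Construction I: any schedule.** Use public types only, with $p_{y,k}=\vartheta_{y,k}$. Set
$$R=K\Lambda,\qquad b_0=3G(1)/\sqrt2,\qquad a=A(1)=\Theta(\beta/K).$$
Then $\ell_o=1$. Place the input atoms at the height $\ell_y$ with $G(\ell_y)=b_0/c_y$, so that $1\le\ell_y=\mathcal O(1)$. Put $E_y=G(\ell_y)/4$ and $a_y=A(\ell_y)=a(1+\mathcal O(R^{-2}))$.

By (11), the ideal loss is $E_yF_y$. The approximation error is much smaller than $E_yh^4$, so the conclusion holds whenever the regret is at most
$$s_0^2E_yh^4/2=\Theta(\beta^4K^{-22}\Lambda^{-2}).$$
This exceeds $\epsilon_*$ if $\chi=4$. It also exceeds $\epsilon_*$ if $\chi=2$ and $\beta>K^{-21}$.

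**Construction II: unmatched schedule and $\beta\le K^{-21}$.** Use both kinds of types, with $p_{y,k}=\vartheta_{y,k'}$. Define
$$V_1=\lambda_{j^*}\kappa_{j^*}\mu_{j^*}^2,\qquad V_0=\sum_{j\ne j^*}\lambda_j\kappa_j\mu_j^2,\qquad V=\frac{V_0V_1}{V_0+V_1},$$
$$\alpha_1=\frac\beta{K\kappa_{j^*}},\qquad\alpha_0=\frac\beta{KV_0}\sum_{j\ne j^*}\lambda_jr_j\mu_j^2.$$
The number $\alpha_0$ is an average of the values $\beta r_j/(K\kappa_j)$ over $j\ne j^*$, with weights bounded below. As a function of $r_j$, the ratio $r_j/\kappa_j$ has derivative at least $1/4$. Since some $r_j<1$, we get
$$a:=(\alpha_1-\alpha_0)/\beta=\Theta(1/K),\qquad a\le1/K.$$
Set
$$R=\frac K{\beta^2},\qquad b_0=\frac{V\beta^2}{\sqrt2\lambda_{j^*}},\qquad\delta_y=\beta(1-a^2\eta_y)^{-1/4},\qquad a_y=\frac{(1+\delta_y)a\beta}{\delta_y},\qquad E_y=\frac{V\delta_y^2}4.$$
Then $s_0=\Theta(1/K)$ and $\ell_o=\Theta(\beta)$, so only the public type is active at an output atom. Place the input atoms at height $1+\delta_y$. There the public type is always active, and the private type is active only at time $j^*$, with noiseless value $\mu_{j^*}\delta_y$. All preactivation margins are $\Omega(\beta)$, and $\beta\ge K\Lambda/R$ as required.

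For an input wire $k$, write $p=p_{y,k}$ and
$$o=(1+\delta_y)(\vartheta_{y,k}-\alpha_0Z_{y,k}),\qquad Y=\delta_y(p-a_yZ_{y,k}-\alpha_1Z_{y,k'}).$$
Up to noise terms of size $\mathcal O(R^{-2})$, the atom's contribution to (10) per unit mass is
$$\frac{V_0}2\|o\|^2+\frac{V_1}2\|o+Y\|^2-b_0\Big\langle\frac o{1+\delta_y}+\lambda_{j^*}p,\ \mathbf e_k\Big\rangle.$$
Here $Y=\mathcal O(\beta)$, $b_0=\mathcal O(\beta^2)$, and both $\alpha_0Z_{y,k}$ and $\alpha_1Z_{y,k'}$ are $\mathcal O(\beta)$.

Minimize over the public block with no constraint. The minimizer has $o=-V_1Y/(V_0+V_1)+\mathcal O(\beta^2)$, and so $\vartheta_{y,k}=\mathcal O(\beta)$. The minimum value is $\frac V2\|Y\|^2-b_0\lambda_{j^*}\langle p,\mathbf e_k\rangle+\mathcal O(\beta^3)$. Because $b_0\lambda_{j^*}=V\delta_y^2c_y$, this equals, up to a constant,
$$\frac{V\delta_y^2}2\|p-c_y\mathbf e_k-a_yZ_{y,k}\|^2+\mathcal O(\beta^3).$$

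Consequently, after a constant is subtracted, the ideal loss divided by $E_y$ is at least $F_y(p_y,q_y)-\mathcal O(\beta)$ on the ball. Its minimum on the ball is at most $\min F_y+\mathcal O(\beta)$. To see this, shrink a minimizer of the $\mathcal O(1)$-Lipschitz function $F_y$ by a factor $1-\mathcal O(\beta)$, which leaves room for the optimal public input blocks.

Since $\beta\le K^{-21}$ and $h^4=\Theta(K^{-20})$, the conclusion holds whenever the regret is at most $s_0^2E_yh^4/2=\Theta(\beta^2K^{-22})$. This exceeds $\epsilon_*$. ∎

### B.4 Proofs of the Corollaries

**Proof of Corollary 1.** Apply Theorem 2 with $\beta=K^{-c}$, where the integer $c$ is large enough that $K^{C'}\beta^\gamma\le K^{-65}\Lambda^{-2}$. The game has polynomial size. Sample it, run the algorithm and decode. This solves Pure-Circuit with probability at least $0.9\cdot\frac23-0.1=\frac12$, and the answer can be checked. ∎

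**Proof of Corollary 2.** Let $K$ be a large even constant. Take the root circuit made of disjoint directed $2$-cycles with all thresholds $0.2$, and work on the event of Proposition 1.

Declare one node of each cycle *on* and the other *off*. Put $\mathcal C_y=\{0\}$ for off nodes, and for on nodes put
$$\mathcal C_y=\{q:\ q=P_yq,\ \|q-\sqrt{0.2}\,a\,w_y\|\le a/100\}.$$
Let $\mathcal U$ be the set of profiles with $\mathrm{dist}(q_y,\mathcal C_y)\le aK^{-3/2}$ for all $y$. It is nonempty, compact and convex.

At a profile in $\mathcal U$, we have $\hat b_y=w_y+\mathcal O(1/K)$ as in Lemma 7. An on node has $Z_{y,k}=\mathcal O(a/\sqrt K)$ on both input wires, so $g_y=a(\sqrt{0.2}+\mathcal O(K^{-1/2}))$. An off node has $\langle Z_{y,k},\mathbf e_k\rangle\ge0.3a$ on the wire from its partner, and $Z_{y,k}=\mathcal O(a/\sqrt K)$ on its other input wire. Since $0.3\sqrt2>0.2$, it has $\|v_y\|>1$ and $g_y=0$.

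In both cases $g_y\hat b_y\in\mathcal C_y$. By Proposition 1 and Lemma 6, every best response has $q_y$ within $\mathcal O(a/K^2)$ of this point. So the best-response correspondence maps $\mathcal U$ into itself, and Kakutani's theorem gives an exact Nash equilibrium in $\mathcal U$.

Let nodes $1$ and $2$ form a cycle, and recall that $x_y=\|q_y\|/a$. Making node $1$ on, and then off, gives two equilibria, one with $x_1>0.4$ and one with $x_1<0.1$. Both are fixed points of Algorithm 1. The map $\theta^0\mapsto\theta^T$ is continuous, so some initialization on the segment between them gives $x_1=0.3$ at time $T$.

If that profile had gap at most $\epsilon_*$, it would satisfy (7). This would force $x_2\le0.01$ and then $x_1^2\ge0.189$, a contradiction. So its gap exceeds $K^{-65}\beta^\chi/\Lambda^2$. ∎
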